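# Faithful Signature Similarity: The Cosine-Normalized Sequence Kernel Is Characteristic Exactly When Its Base Kernel Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature attention compares irregular multivariate time series (IMTS) through the cosine of their discrete signatures, after lifting each observation with a base kernel. We ask whether this similarity retains the whole law of the data. Existing answers cover compact sets of sequences, or group-like signatures of continuous paths. The discrete signature is not group-like, and the number of observations in an IMTS is unbounded. We give a complete answer for bounded base kernels with separable feature space. On finite sequences with a common base point, the cosine-normalized discrete signature kernel is characteristic if and only if the base kernel is. In that case its function space is also dense in every $L^p$, $1\le p<\infty$. Nothing is assumed about lengths, variation, moments or the sampling mechanism. For Gaussian, Laplace and Matérn base kernels, we further prove that the maximum mean discrepancy metrizes weak convergence on the completion of the sequence space in signature norm. This stronger property fails for some characteristic base kernels.

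## 1 Introduction

Clinical records, market data and sensor logs are observed at uneven times, with different channels present at each time. The number and timing of observations can be as informative as their values. A similarity for such data should preserve all of these.

The discrete signature kernel of Király and Oberhauser [2] is a standard candidate. Random Fourier signature features [3] approximate it. In RUBATO, Yang et al. [1] apply it to a joint value–mask–time path and use cosine-normalized features as attention scores. Their theory bounds the bias of a structured approximation. Their stated goal, a faithful similarity, raises a prior question: does the normalized kernel itself lose information?

We make this precise in the usual way. The mean feature should determine the law of the series, and linear read-outs of the scores should approximate every forecasting rule. Two obstacles stand in the way.

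**Challenge 1: The discrete signature is not group-like.** For classical signatures, a product of coordinates is a linear combination of coordinates. The known theorems on determining laws rest on this identity. For the discrete signature it fails, and so can the conclusion: with a linear base kernel, every bounded martingale of fixed length has the same expected signature as a constant sequence.

**Challenge 2: The normalizer does not control the number of observations.** With a Gaussian base kernel, ever finer samples of one smooth curve have bounded signature norm. Yet a uniformly small change in a test function can change an iterated sum by an amount that grows with the length. Approximation properties of the base kernel therefore cannot be transferred one level at a time.

We work with all levels at once, through products $\prod_i(1+f(x_i)-f(x_{i-1}))$ and their matrix versions. For real $f$ of small oscillation, these are bounded independently of the length, because $1+u\le e^u$ and the increments telescope. This lets us deform $f$ into the indicator of the starting point. The first scalar factor then vanishes, which exposes the first observation. We condition on that observation and repeat.

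**Contributions.**

- We prove that the normalized kernel is characteristic exactly when the base kernel is, and that both properties are equivalent to $L^p$-density (Theorem 2).
- We deduce that it determines the law of any IMTS. For timestamped data, the symmetric part of the signature already suffices (Corollary 3).
- For the usual base kernels, we prove that its maximum mean discrepancy (MMD) metrizes weak convergence, including limits of dense sampling (Theorem 4). Counterexamples show the role of the hypotheses (Section 5).

## 2 Related Work

**Irregular time series.** Rough Transformers [13] use signatures as tokens, and RUBATO [1] uses them to form scores. Walker et al. [12] construct faithful path embeddings of asynchronous observations. Our question concerns laws, and requires more than injectivity on individual series.

**Discrete signatures.** The closest result for our feature map is due to Tóth, Bonnier and Oberhauser [4]. They transfer universality from a static feature map to sequences, uniformly on compact sets. Products of iterated sums obey quasi-shuffle identities [11], which involve products of increments as additional letters. Lemma 9 is a version of these algebraic ideas. Theorem 2 needs no algebraic structure in the base space.

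**Group-like signatures.** Chevyrev and Lyons [6] use unitary developments to show that an expected signature with infinite radius of convergence determines the law. They also use analytic continuation in a scale parameter, as do Liu, Lyu and Ni [8]. We borrow both tools. Zhao [7, Corollary 19.2] shows that a positive radius suffices, which settles cosine normalization for classical signatures of finite-dimensional paths. Density theorems under growth conditions appear in [9, 10].

Chevyrev and Oberhauser [5] obtain a bounded characteristic kernel through a path-dependent dilation. Their MMD does not metrize weak convergence in their path topology, which differs from ours. All these results use the shuffle identity, so they do not apply to the kernel studied here.

**Other characteristic kernels.** Amin, Weinstein and Marks [15] study sequences over finite alphabets. Applying a Gaussian kernel on top of an injective Hilbert-space embedding also gives a characteristic kernel [16]. That changes the similarity, whereas we analyze the signature inner product itself.

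## 3 Preliminaries

### 3.1 Problem Setup

Let $\mathcal X$ be a standard Borel space. Let $k$ be a bounded measurable kernel on $\mathcal X$, with separable real reproducing kernel Hilbert space $H$ and feature map $\varphi(a)=k(a,\cdot)$.

A bounded kernel is *characteristic* if the mean of its feature map determines every probability measure. For $k$, this says that a finite signed measure of total mass zero which annihilates $H$ must vanish.

For $a\in\mathcal X$, let $\mathrm{Seq}_a$ be the standard Borel space of sequences
$$x=(x_0,\dots,x_L),\qquad L\ge0,\quad x_0=a,\quad x_i\ne x_{i-1}.$$
Immediate repetitions do not affect the signature, so we delete them. Later revisits are allowed. Fix a base point $o\in\mathcal X$.

An IMTS with $C$ channels is a sequence in $\mathbb R^{2C+1}$ of values, masks and strictly increasing positive timestamps. Prepending $o=0$ identifies all IMTS with a Borel set $\mathcal T\subset\mathrm{Seq}_o$.

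**Notation.** We write $\delta_if=f(x_i)-f(x_{i-1})$. Matrix norms are operator norms, and products run from left to right.

### 3.2 The normalized signature kernel

In the Hilbert space $\mathcal F=\bigoplus_{m\ge0}H^{\otimes m}$, set
$$S(x)=\prod_{i=1}^L(1+\delta_i\varphi),\qquad S_m(x)=\sum_{i_1<\dots<i_m}\delta_{i_1}\varphi\otimes\dots\otimes\delta_{i_m}\varphi .$$
Then $\langle S_m(x),S_m(y)\rangle$ is the order-$m$ kernel in [1, Equation 1]. Since $S_0=1$, we can define
$$\Psi(x)=\frac{S(x)}{\|S(x)\|},\qquad \widehat K(x,y)=\langle\Psi(x),\Psi(y)\rangle,\qquad \mathrm{MMD}(\mu,\nu)=\Big\|\int\Psi\,d(\mu-\nu)\Big\|.$$

We use the following **dimension test**. If two linearly independent finite signed measures have zero mean feature, the kernel is not characteristic. Indeed, some nonzero combination has total mass zero. Its normalized positive and negative parts are distinct laws with the same mean feature.

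## 4 Faithfulness of the Normalized Kernel

Full proofs are in Appendix A.

### 4.1 Scalar Shifts of Matrix Products

Put
$$\kappa=\max\Big\{1,\ \sup_{a,b}\|\varphi(a)-\varphi(b)\|\Big\},\qquad c=\frac1{16\kappa^2},\qquad r=\frac1{16\kappa},$$
and define the largest directional quadratic variation
$$q(x)=\sup_{\|h\|_H\le1}\sum_i(\delta_ih)^2 .$$
A finite signed measure $\rho$ on $\mathrm{Seq}_a$ is *tame* if $\int e^{cq}\,d|\rho|<\infty$.

A finite sum $A=\sum_jh_jB_j$, with $h_j\in H$ and complex matrices $B_j$, has *size* $\sum_j\|h_j\|_H\|B_j\|$. Let $\mathbb A_n$ consist of the functions that have such a representation of size less than $r$, with all $B_j$ skew-Hermitian and $n\times n$. For scalar $f$, define
$$U(f,A)(x)=\prod_{i=1}^L\big((1+\delta_if)I+\delta_iA\big).$$
We call $f$ *$n$-null* for $\rho$ if $\int U(f,A)\,d\rho=0$ for all $A\in\mathbb A_n$. We call it *null* if this holds for every $n$.

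**Lemma 1.** *Let $k$ be characteristic, let $\rho$ be tame on $\mathrm{Seq}_a$, and let $E\subset\mathcal X$ be Borel. For each $n$, the function $0$ is $n$-null for $\rho$ if and only if $1_E$ is.*

### 4.2 The Characterization

**Theorem 2.** *The following are equivalent.*

*(a) The base kernel $k$ is characteristic.*

*(b) Every finite signed measure $\rho$ on $\mathrm{Seq}_o$ with $\int\|S\|\,d|\rho|<\infty$ and $\int S\,d\rho=0$ is zero.*

*(c) For every probability measure $\mu$ on $\mathrm{Seq}_o$ and every $1\le p<\infty$, the finite sums $\sum_jv_j\widehat K(\cdot,y_j)$ are dense in $L^p(\mu)$.*

*(d) The kernel $\widehat K$ is characteristic on $\mathrm{Seq}_o$.*

Part (b) also covers the unnormalized kernel: it separates all laws with integrable feature norm.

**Corollary 3.** *Let $k$ be a continuous translation-invariant kernel on $\mathbb R^{2C+1}$ whose spectral measure has full support, such as the Gaussian kernel. Let $X$ be any random IMTS.*

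*(i) The vector $\mathbb E\Psi(X)$ determines the joint law of the length, timestamps, masks and values.*

*(ii) For every square-integrable target $Y$, the optimal forecast $\mathbb E[Y\mid X]$ is an $L^2$ limit of read-outs $\sum_jv_j\widehat K(X,y_j)$ with $y_j\in\mathcal T$.*

*(iii) Both statements remain true if each tensor $S_m$ is symmetrized before normalization.*

Part (iii) has no classical counterpart, since the symmetric part of a group-like signature records only the total increment.

### 4.3 Stability under Dense Sampling

Let $G$ be the norm closure of $S(\mathrm{Seq}_o)$ in $\mathcal F$. For the Gaussian kernel, $G$ contains the signatures of lifted continuous bounded-variation paths from $o$, which are limits of their discretizations [2]. The feature $g/\|g\|$ extends $\widehat K$ and the MMD to $G$.

**Theorem 4.** *Suppose that $H$ has a dense linear subspace closed under pointwise products. For Borel probability measures $\mu_n,\mu$ on $G$,*
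$$\mathrm{MMD}(\mu_n,\mu)\to0\quad\Longleftrightarrow\quad\mu_n\to\mu\ \text{weakly}.$$
*The hypothesis holds for every translation-invariant kernel on $\mathbb R^d$ with a continuous positive spectral density. This includes the Gaussian, Laplace and Matérn kernels.*

## 5 Ablation of the Hypotheses

Assume that $k$ is characteristic unless stated otherwise. Fix $a\ne o$ and put $w=\varphi(a)-\varphi(o)$. Let $z_N$ make $N$ round trips $o\to a\to o$, so that $S(z_N)=(1-w\otimes w)^N$.

**Normalization.** Equality of all unnormalized expected levels does not determine the law. Expand the entire function $\prod_{i\ge0}(1-2^{-i}t)$ as $\sum_j\alpha_jt^j$. Then $\sum_j\alpha_j(2^j)^m=0$ for every integer $m\ge0$, with absolute convergence. Each level of $S(z_N)$ is polynomial in $N$. Hence the nonzero measure with weight $\alpha_j$ at $z_{2^j}$ annihilates every level.

**Truncation.** At a fixed order $M$, the features of all $z_N$ lie in a finite-dimensional space. By the dimension test, the truncated cosine kernel is not characteristic. However, it separates any two given distinct laws for all large $M$, by Theorem 2 and dominated convergence.

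**Base point.** With variable starting points, the identity $S(a,b)+S(a',b')=S(a,b')+S(a',b)$ violates (b).

**Feature projection.** A structured orthogonal (SORF) matrix [17] of fixed dimension and bandwidth takes finitely many values. Its base kernel therefore has finite rank, even in the limit of infinitely many features. By the dimension test, it fails to separate some laws of series with a single observation. The small bias proved in [1] thus does not preserve exact faithfulness.

**Products in the base space.** Characteristicness of $k$ alone does not give Theorem 4.

**Proposition 5.** *There is a continuous characteristic kernel on a compact metric space for which $\widehat K$ is not characteristic on $G$.*

## 6 Conclusion

The cosine-normalized discrete signature kernel determines laws of sequences exactly when its base kernel determines laws of points. This holds for every distribution of lengths and every sampling mechanism. For the usual base kernels, it also detects weak convergence as sampling becomes dense.

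**Limitations.** The results are qualitative and give no rates in the truncation order or feature width. They concern the untruncated scores, before learned projections and softmax. Theorem 4 uses the signature norm topology. Unbounded base kernels are not covered.

## References

[1] J. Yang, M. Wang, C. Guo, B. Yang. Rubato: Signature attention for irregular multivariate time series forecasting. *NeurIPS*, 2026.

[2] F. Király, H. Oberhauser. Kernels for sequentially ordered data. *JMLR* 20, 2019.

[3] C. Tóth, H. Oberhauser, Z. Szabó. Random Fourier signature features. *SIAM J. Math. Data Sci.* 7, 2025.

[4] C. Tóth, P. Bonnier, H. Oberhauser. Seq2Tens: An efficient representation of sequences by low-rank tensor projections. *ICLR*, 2021.

[5] I. Chevyrev, H. Oberhauser. Signature moments to characterize laws of stochastic processes. *JMLR* 23, 2022.

[6] I. Chevyrev, T. Lyons. Characteristic functions of measures on geometric rough paths. *Ann. Probab.* 44, 2016.

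[7] G. Zhao. Stochastic operator algebras: Intrinsic cumulant geometry. arXiv:2606.29292, 2026.

[8] C. Liu, Z. Lyu, H. Ni. The $L^q$-bounds for derivatives of unitary developments of random continuous geometric rough paths. arXiv:2609.06980, 2026.

[9] I. Chevyrev, E. Ferrucci, D. Lee, T. Lyons, H. Oberhauser, N. Tapia. Orthogonal polynomials on path-space. arXiv:2602.18808, 2026.

[10] C. Cuchiero, P. Schmocker, J. Teichmann. Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303, 2023.

[11] J. Diehl, K. Ebrahimi-Fard, N. Tapia. Time-warping invariants of multidimensional time series. *Acta Appl. Math.* 170, 2020.

[12] B. Walker, A. Bloch, L. Yang, S. Morley, T. Lyons. Faithful embeddings of irregular and asynchronous data for online Log-NCDEs. arXiv:2605.30213, 2026.

[13] F. Moreno-Pino, Á. Arroyo, H. Waldon, X. Dong, Á. Cartea. Rough Transformers: Lightweight and continuous time series modelling through signature patching. *NeurIPS*, 2024.

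[14] B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR* 11, 2010.

[15] A. Amin, E. Weinstein, D. Marks. Biological sequence kernels with guaranteed flexibility. arXiv:2304.03775, 2023.

[16] J. Ziegel, D. Ginsbourger, L. Dümbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli* 30, 2024.

[17] F. Yu, A. Suresh, K. Choromanski, D. Holtmann-Rice, S. Kumar. Orthogonal random features. *NeurIPS*, 2016.

[18] J. Conway. *A Course in Functional Analysis*. Springer, 1990.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

## A Full Proofs

**Assumptions.** The setting is that of Section 3.1. We repeatedly use that an integral of functions holomorphic in $z$ is holomorphic on any open set where they have a common integrable bound. We write $\mathrm i$ for the imaginary unit.

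### A.1 Supporting Lemmas

**Lemma 6.** *(i) For every sequence, $e^{cq(x)}\le2\|S(x)\|$.*

*(ii) If $A$ has size $s\le1/2$, then $U(0,A)(x)=\Lambda_AS(x)$ for a linear map $\Lambda_A$ on $\mathcal F$ of norm at most $2$.*

*Proof.* For (ii), expanding the product gives
$$\Lambda_Ag=\sum_{m\ge0}\sum_{j_1,\dots,j_m}\langle h_{j_1}\otimes\dots\otimes h_{j_m},g\rangle B_{j_1}\cdots B_{j_m}.$$
Its norm is at most $\sum_ms^m\|g\|\le2\|g\|$.

For (i), let $\|h\|_H\le1$ and apply (ii) to the scalar function $A=\mathrm ih/(2\kappa)$. This gives
$$\prod_i\Big(1+\frac{(\delta_ih)^2}{4\kappa^2}\Big)^{1/2}\le2\|S(x)\|.$$
Use $\log(1+y)\ge y/2$ on $[0,1]$ and take the supremum over $h$. $\square$

Define
$$D=\{u+\mathrm iv:\ u\ge-6/5,\ \ (1+u)^2+2v^2\le e^{2u}\}.$$

**Lemma 7.** *(i) The set $D$ contains $[-6/5,\infty)$, and its interior contains $(-6/5,\infty)\setminus\{0\}$.*

*(ii) It contains $\eta+u+\mathrm iv$ whenever $\eta\in\{-1,0,1\}$, $|u|\le1/5$ and $|v|\le|u|/2$.*

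*(iii) If $A\in\mathbb A_n$ and every $\delta_if$ lies in $D$, then*
$$\|U(f,A)(x)\|\le\exp\big(\mathrm{Re}\,f(x_L)-\mathrm{Re}\,f(x_0)+cq(x)\big).$$

*Proof.* (i) For $u\ge-1$ we have $0\le1+u\le e^u$, and the second inequality is strict unless $u=0$. For $-6/5\le u\le-1$ we have $|1+u|\le1/5<e^{-6/5}$.

(ii) It suffices to show $(1+\eta+u)^2+u^2/2\le e^{2(\eta+u)}$.

- For $\eta=0$, use $e^{2u}\ge1+2u+2u^2+\frac43u^3\ge1+2u+\frac32u^2$.
- For $\eta=-1$, the left side is at most $0.06<e^{-12/5}$.
- For $\eta=1$, the left side is at most $4.86<e^{8/5}$.

(iii) Write $\delta_if=u+\mathrm iv$ and $B=\delta_iA$. Since $\mathrm ivI+B$ is skew-Hermitian, the squared norm of the $i$th factor is
$$(1+u)^2+\|\mathrm ivI+B\|^2\le e^{2u}+2\|B\|^2\le e^{2u}(1+24\|B\|^2),$$
where we used $e^{12/5}<12$. So the factor has norm at most $\exp(u+12\|B\|^2)$. The terms $u$ telescope. Minkowski's inequality gives $\sum_i\|\delta_iA\|^2\le r^2q(x)$, and $12r^2\le c$. $\square$

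In every application below, the bound in (iii) is at most $e^{6/5+cq}$. This is integrable for tame measures.

### A.2 Proof of Lemma 1

Fix $n$, and read "null" as "$n$-null". We first prove the following.

**Claim.** If $f\in\{0,1_E\}$ is null, then $f+h$ is null for every real Borel function $h$ with $\sup|h|<1/10$.

Define a finite measure on $\mathcal X$ by
$$\lambda(B)=\sum_{i\ge0}2^{-i}\,|\rho|\{x:L\ge i,\ x_i\in B\}.$$
For $|\rho|$-almost every sequence, all its points avoid a given $\lambda$-null set. We may therefore work in real $L^\infty(\lambda)$. Let
$$\mathcal G=\{h\in L^\infty(\lambda):\ f+th\text{ is null for all real }t\text{ with }|t|\,\|h\|_\infty<1/10\}.$$

*Step 1: $H+\mathbb R\subset\mathcal G$.* Let $h$ equal $h_0\in H$ plus a constant. Let $A\in\mathbb A_n$ have size $s<r$. Consider $z=t+\mathrm iy$ in the open rectangle
$$|t|\,\|h\|_\infty<1/10,\qquad |y|\,\|h_0\|_H<r-s.$$
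There we have
$$U(f+zh,A)=U(f+th,\ A+\mathrm iyh_0I),\qquad A+\mathrm iyh_0I\in\mathbb A_n.$$
The increments of $f+th$ are real and at least $-6/5$. By Lemma 7, the function $\Phi(z)=\int U(f+zh,A)\,d\rho$ is holomorphic on the rectangle. It vanishes when $t=0$, because $f$ is null. Hence it vanishes identically.

*Step 2: $\mathcal G$ is closed under bounded almost-everywhere limits of sequences.* Let $h_j\in\mathcal G$, with $\|h_j\|_\infty\le R$ and $h_j\to h$ almost everywhere. Each sequence has finitely many points. So dominated convergence shows that $f+th$ is null for $|t|<1/(10R)$.

We may assume $h\ne0$. By Lemma 7(ii) and (iii), $\int U(f+zh,A)\,d\rho$ is holomorphic on the triangle
$$0<\mathrm{Re}\,z<\frac1{10\|h\|_\infty},\qquad|\mathrm{Im}\,z|<\frac{\mathrm{Re}\,z}{2},$$
and on its reflection through $0$. It vanishes on a real segment in each triangle, and therefore throughout both. Thus $h\in\mathcal G$.

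*Step 3: $\mathcal G=L^\infty(\lambda)$.* Let $W$ be the smallest set that contains $H+\mathbb R$ and is closed under the limits of Step 2. Then $W\subset\mathcal G$.

The set $W$ is a linear space. For $h'\in H+\mathbb R$ and real $\alpha,\beta$, the set $\{h:\alpha h+\beta h'\in W\}$ contains $H+\mathbb R$ and is closed under these limits, so it contains $W$. Repeating the argument in $h'$, with $h\in W$ fixed, proves linearity.

It is also weak-* sequentially closed. A weak-* convergent sequence in $W$ is bounded and converges weakly in $L^2(\lambda)$. By Mazur's lemma, convex combinations converge in $L^2(\lambda)$. A subsequence of these converges boundedly almost everywhere.

In the dual of a separable Banach space, a weak-* sequentially closed convex set is weak-* closed. This is a consequence of the Krein–Šmulian theorem [18, §V.12]. Since $L^1(\lambda)$ is separable, $W$ is weak-* closed.

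If $\xi\in L^1(\lambda)$ annihilates $W$, then $\xi\lambda$ has mass zero and annihilates $H$. As $k$ is characteristic, $\xi=0$. Hahn–Banach now gives $W=L^\infty(\lambda)$, which proves the Claim.

*Step 4: joining $0$ to $1_E$.* The increments of $z1_E$ are $0$ or $\pm z$. By Lemma 7(i) and (iii),
$$\Theta(z)=\int U(z1_E,A)\,d\rho$$
is holomorphic on a connected neighborhood of $(0,6/5)$.

If $0$ is null, the Claim makes $\Theta$ vanish on $(0,1/10)$, so $\Theta(1)=0$. If $1_E$ is null, the Claim makes $\Theta$ vanish near $1$, and hence on $(0,6/5)$. Dominated convergence then gives $\Theta(0)=0$. $\square$

### A.3 Proof of Theorem 2

Let $\rho$ be a finite signed measure on $\mathrm{Seq}_a$. For $L\ge1$, write $x'=(x_1,\dots,x_L)$. Let $\pi$ be the image of $|\rho|$, restricted to $\{L\ge1\}$, under $x\mapsto x_1$. Note that $\pi(\{a\})=0$.

Disintegrate $|\rho|$ over $\pi$ and multiply by $d\rho/d|\rho|$. This gives signed measures $\rho_b$ on $\mathrm{Seq}_b$ such that
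$$\int_{L\ge1}F(x')\,d\rho=\int\!\!\int F\,d\rho_b\,\pi(db).$$
The same identity holds for the total variation measures.

**Lemma 8.** *Suppose that $k$ is characteristic, $\rho$ is tame, and $0$ is null for $\rho$. Then $\rho\{L=0\}=0$. For $\pi$-almost every $b$, the measure $\rho_b$ is tame and $0$ is null for it.*

*Proof.* By Lemma 1, $f=1_{\{a\}}$ is null for $\rho$. If $L\ge1$, then $1+\delta_1f=0$. Taking $A=0$ therefore gives $\rho\{L=0\}=0$. Since $q(x')\le q(x)$, almost every $\rho_b$ is tame.

Fix $A\in\mathbb A_n$ and $h\in H$. For small $\varepsilon>0$,
$$A_\varepsilon=\begin{pmatrix}0&\varepsilon hI\\-\varepsilon hI&A\end{pmatrix}\in\mathbb A_{2n}.$$
When $L\ge1$, the first factor of $U(f,A_\varepsilon)(x)$ is $\delta_1A_\varepsilon$. So the upper right block of this product equals $\varepsilon(h(x_1)-h(a))$ times the lower right block of $U(f,A_\varepsilon)(x')$.

Integrate, divide by $\varepsilon$, and let $\varepsilon\to0$. Lemma 7 justifies dominated convergence, and we obtain
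$$\int\big(h(b)-h(a)\big)J_A(b)\,\pi(db)=0,\qquad J_A(b)=\int U(f,A)\,d\rho_b .$$
Subtract from the finite matrix measure $J_A\pi$ a point mass at $a$ of weight $\int J_A\,d\pi$. The real and imaginary parts of each resulting entry have mass zero and annihilate $H$, so they vanish. Since $\pi(\{a\})=0$, we get $J_A=0$ almost everywhere.

Apply this to the countably many $A$, of all matrix dimensions, built from a countable dense subset of $H$ and matrices with entries in $\mathbb Q+\mathrm i\mathbb Q$. Every element of $\mathbb A_n$ is a pointwise limit of such elements of $\mathbb A_n$. By dominated convergence, $f$ is null for almost every $\rho_b$. Lemma 1, now applied on $\mathrm{Seq}_b$, shows that $0$ is null for these $\rho_b$. $\square$

**(a)⇒(b).** We show by induction on $\ell$ that, for every starting point, a tame measure for which $0$ is null vanishes on all Borel subsets of $\{L=\ell\}$. Lemma 8 gives the case $\ell=0$. It also gives the inductive step, by applying the hypothesis to the measures $\rho_b$.

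For $\rho$ as in (b), Lemma 6(i) shows that $\rho$ is tame, and Lemma 6(ii) shows that $0$ is null. Hence $\rho=0$.

**(b)⇒(c).** Let $\xi$ in the dual of $L^p(\mu)$ annihilate every $\widehat K(\cdot,y)$. The vector $\int\xi\Psi\,d\mu$ lies in the closed span of the $\Psi(y)$ and is orthogonal to it, so it is zero. Apply (b) to $\rho=\xi\mu/\|S\|$ to get $\xi=0$.

**(c)⇒(d).** Suppose that $\mu$ and $\nu$ have the same mean feature. The bounded density of $\mu-\nu$ with respect to $(\mu+\nu)/2$ annihilates every $\widehat K(\cdot,y)$. By (c), it vanishes.

**(d)⇒(a).** Suppose that $\sigma\ne0$ has mass zero and annihilates $H$. Choose $b\ne o$. Push $\sigma$ forward under $a\mapsto(o,a)$ and under $a\mapsto(o,b,a)$, deleting immediate repetitions. Both maps are injective, and both resulting measures have $\int S\,d\rho=0$.

The two measures are nonzero. Only the second charges $\{L=2\}$, and it does so because $\sigma$ cannot be concentrated at $b$. They are therefore linearly independent. Multiply them by $\|S\|$, which is bounded on $\{L\le2\}$, and apply the dimension test. $\square$

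### A.4 Proof of Corollary 3

A continuous translation-invariant kernel on $\mathbb R^d$ is characteristic exactly when its spectral measure has full support [14, Theorem 9]. So (b) holds for measures on $\mathcal T$. The arguments (b)⇒(c)⇒(d) apply verbatim on $\mathcal T$, giving (i) and (ii).

For (iii), it suffices to prove (b) on $\mathcal T$ for the symmetrized signature. Lemma 6(i), and Lemma 6(ii) for $A\in\mathbb A_1$, pair $S$ only with tensors $h^{\otimes m}$. Both therefore survive symmetrization. A measure $\rho$ as in (b) is thus tame, and $0$ is $1$-null for it.

If $o\in E$, then $U(1_E,0)$ is the indicator that the sequence stays in $E$, since the first exit contributes a zero factor. Lemma 1 gives
$$\rho\{x:\ x_i\in E\text{ for all }i\}=0$$
for every Borel $E\ni o$. These events are closed under intersection and include $\mathcal T$.

An IMTS is determined by its set of points. So the events given by complements of rational balls that miss $o$ separate $\mathcal T$. A countable separating family of Borel sets generates the $\sigma$-algebra of a standard Borel space [20, §§14–15]. Hence $\rho=0$. $\square$

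### A.5 Proof of Theorem 4

Let $\mathcal A$ be the dense subalgebra of $H$. Let $\mathcal P$ be the span of $1$ and the coordinates $g\mapsto\langle f_1\otimes\dots\otimes f_m,g\rangle$ on $G$, where $f_j\in\mathcal A$.

**Lemma 9.** *The space $\mathcal P$ is closed under products.*

*Proof.* By continuity, it suffices to work on sequences. Let $P_i$ be the value of $P\in\mathcal P$ on $(x_0,\dots,x_i)$. For $f\in\mathcal A$, put $P\bullet f=\sum_iP_{i-1}\delta_if$. This appends a letter to each word, so it lies in $\mathcal P$. Write $Pf$ for $P(x)f(x_L)$.

First, $Pf\in\mathcal P$, by induction on word length. For $P=1$ we have $f(x_L)=f(o)+1\bullet f$. For $P=R\bullet h$, the identity $f(x_i)\delta_ih=\delta_i(fh)-h(x_{i-1})\delta_if$ gives
$$Pf=P\bullet f+R\bullet(fh)-(Rh)\bullet f.$$

Now let $P=R\bullet f$ and $P'=R'\bullet h$. Using
$$\delta_if\,\delta_ih=\delta_i(fh)-f(x_{i-1})\delta_ih-h(x_{i-1})\delta_if,$$
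we obtain
$$PP'=(RP')\bullet f+(PR')\bullet h+(RR')\bullet(fh)-(RR'f)\bullet h-(RR'h)\bullet f.$$
Induction on the sum of the word lengths completes the proof. $\square$

**Bounded test functions.** Choose an orthonormal basis of $H$ inside $\mathcal A$. For a word $\mathbf f=(f_1,\dots,f_m)$ in this basis, $m\ge1$, let $E_{jl}$ be the matrix units indexed by $0,\dots,m$, and set
$$A=\frac1m\sum_{j=1}^mf_j(E_{j-1,j}-E_{j,j-1}),\qquad Q(g)=\frac1m\sum_{j=1}^m\big(\langle f_j,g\rangle^2-2\langle f_j\otimes f_j,g\rangle\big).$$
The function $A$ has size $1$. On sequences, $Q=\frac1m\sum_{i,j}(\delta_if_j)^2$, so $\sum_i\|\delta_iA\|^2\le Q\le q$. For $|z|<1/2$, define
$$V_{\mathbf f,z}(g)=e^{-z^2Q(g)/2}\,[\Lambda_{zA}g]_{0,m}.$$
This is continuous in $g$ and holomorphic in $z$. Its Taylor coefficients lie in $\mathcal P$, and
$$V_{\mathbf f,z}(g)=(z/m)^m\langle f_1\otimes\dots\otimes f_m,g\rangle+O(z^{m+1}).\tag{1}$$
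For $|z|\le r$ we have
$$|V_{\mathbf f,z}(g)|\le(2\|g\|)^2,\qquad\text{and}\qquad|V_{\mathbf f,z}(g)|\le1\ \text{ if $z$ is real}.\tag{2}$$
On sequences, the first bound follows from Lemma 6. The second follows from $\|I+z\delta_iA\|^2=1+z^2\|\delta_iA\|^2$. Both extend to $G$ by continuity.

Let $\mathcal E\subset\ell^\infty(G)$ be the uniformly closed complex span of the functions $P(g)/\|g\|$ with $P\in\mathcal P$.

**Lemma 10.** *For any words $\mathbf f_j$ and any $t_j\in(-r,r)$, the function $\|g\|^{-1}\prod_{j=1}^NV_{\mathbf f_j,t_j}(g)$ lies in $\mathcal E$.*

*Proof.* The real diameter divides the disc $|z|<r$ into two half-discs. Let $\omega(z)$ be the harmonic measure of the circular arc in the half-disc containing $z$. It extends continuously by zero to the open diameter.

The two-constants theorem [19, §4.3] bounds the logarithm of the modulus of a bounded holomorphic function by the harmonic-measure average of its logarithmic boundary bounds. With (2), it gives
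$$|V_{\mathbf f,z}(g)|\le(2\|g\|)^{2\omega(z)}.$$

Choose a connected complex neighborhood of $[0,1]$ on which $|\zeta t_j|<r$ and $\omega(\zeta t_j)<1/(2N)$ for all $j$. On this neighborhood,
$$F_\zeta(g)=\|g\|^{-1}\prod_jV_{\mathbf f_j,\zeta t_j}(g)$$
is bounded by $2$. By Cauchy's estimates, $\zeta\mapsto F_\zeta$ is holomorphic into $\ell^\infty(G)$. By Lemma 9, its Taylor coefficients at $0$ lie in $\mathcal E$. The identity theorem in the Banach space $\ell^\infty(G)/\mathcal E$ gives $F_1\in\mathcal E$. $\square$

**From MMD to weak convergence.** Let $\iota:G\to[-1,1]^{\mathbb N}$ list all $V_{\mathbf f,t}$ with rational $t\in(-r,r)$. We claim that
$$\iota(g_n)\to\iota(g)\ \text{ and }\ \sup_n\|g_n\|<\infty\quad\Longrightarrow\quad g_n\to g\text{ weakly in }\mathcal F.\tag{3}$$
Indeed, by (2) and Vitali's theorem, $V_{\mathbf f,z}(g_n)\to V_{\mathbf f,z}(g)$ locally uniformly in $|z|<r$. By (1), all basis coordinates converge, which proves (3). In particular, the continuous map $\iota$ is injective. By the Lusin–Souslin theorem [20, §15], its image and its inverse are Borel.

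Suppose that $\mathrm{MMD}(\mu_n,\mu)\to0$. Then $\int F\,d\mu_n\to\int F\,d\mu$ for every $F\in\mathcal E$. In particular,
$$Z_n=\int\|g\|^{-1}d\mu_n\ \longrightarrow\ Z=\int\|g\|^{-1}d\mu>0.$$
Define probability measures $\nu_n=\mu_n/(Z_n\|g\|)$ and $\nu=\mu/(Z\|g\|)$. By Lemma 10 and Stone–Weierstrass, their images under $\iota$ converge weakly on the cube.

Skorokhod's representation theorem now gives random elements $g_n\sim\nu_n$ and $g\sim\nu$ with $\iota(g_n)\to\iota(g)$ almost surely. Applying (3) along bounded subsequences gives $\liminf\|g_n\|\ge\|g\|$. Hence $\mathbb E(\|g\|-\|g_n\|)_+\to0$ by dominated convergence. Since also
$$\mathbb E\|g_n\|=1/Z_n\to1/Z=\mathbb E\|g\|,$$
we get $\|g_n\|\to\|g\|$ in $L^1$.

Every subsequence therefore has a further subsequence along which the norms converge almost surely. By (3), $g_n\to g$ weakly along it, and hence in norm. So $g_n\to g$ in probability. For bounded continuous $F$,
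$$\int F\,d\mu_n=Z_n\,\mathbb E\big[F(g_n)\|g_n\|\big]\to Z\,\mathbb E\big[F(g)\|g\|\big]=\int F\,d\mu.$$

**The converse.** The kernel $\widehat K$ is bounded and continuous on $G\times G$. Weak convergence on a separable metric space passes to product measures. Expanding $\mathrm{MMD}^2$ as three double integrals shows that it tends to zero.

**Translation-invariant kernels.** Let the spectral density $p$ be continuous and positive. Then $H$ consists of the Fourier transforms of $\xi p$, where $\xi\in L^2(p)$ and $\xi(-\theta)=\overline{\xi(\theta)}$, with norm $\|\xi\|_{L^2(p)}$. Those with $\xi p$ continuous and compactly supported are dense. They are closed under products, because convolution preserves continuity, compact support and this symmetry. $\square$

### A.6 Proof of Proposition 5

Let $w,e_1,e_2,\dots$ be orthonormal in $\ell^2$. Put $y_n=n^{-1/2}w+n^{-1}e_n$ and
$$\mathcal X=\{0,w\}\cup\{y_n:n\ge1\},$$
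with base point $0$ and the linear kernel. The space is compact and the kernel is continuous.

The kernel is characteristic. For a measure with zero mass and zero mean, the $e_n$ coordinate removes the atom at $y_n$. The $w$ coordinate then removes the atom at $w$, and the mass condition removes the atom at $0$.

For $s\in\{1,2\}$, making $sn$ round trips from $0$ to $y_n$ gives the signature $(1-y_n\otimes y_n)^{sn}$. Since $\sqrt n\,y_n\to w$, this converges to $g_s=\exp(-s\,w\otimes w)$ in the Banach algebra norm that sums the norms of the levels. Hence $g_s\in G$.

On the other hand, with $z_N$ making $N$ round trips from $0$ to $w$,
$$g_s=e^{-s}\sum_{N\ge0}\frac{s^N}{N!}\,S(z_N),\qquad\|S(z_N)\|\le2^N.$$
Multiply each coefficient in this relation by the norm of its signature. This gives a finite signed measure on $G$ with zero mean normalized feature.

The points $g_1$ and $g_2$ are distinct and have infinitely many nonzero levels, so neither equals any $S(z_N)$. The two measures are therefore linearly independent, and the dimension test applies. $\square$
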